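# QoE Summaries for Resource Scheduling in Meta Computing: Sharp Error Bounds for Any Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the meta computing model of Li et al., a scheduler sends $M$ users to one meta computer and earns a concave function of their total Quality-of-Experience (QoE). It remembers each meta computer by its mean QoE. We ask how many running averages must be remembered in order to evaluate every concave utility for every number of users. The mean leaves an error of order $\sqrt M$. We prove that $k\ge2$ moments leave an error of order $1/k$, whatever $M$ is. The worst case over all $M$ is asymptotic to $\beta/(2k)$, where $\beta$ is Bernstein's constant, exactly as for a single user. The reason is a Jackson theorem for sums: if independent summands in a unit interval are replaced by others with the same first $k$ moments, their sum moves by at most $(\pi/2+o(1))/k$ in Wasserstein distance. This constant is sharp as well. Moments are not the best choice, however: the best $k$ running averages leave an error of order $k^{-3/2}$, again for every $M$. Finally, we give a budgeted UCB algorithm that uses such summaries while the user base and the utility change over time.

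## I. Introduction

Li, Guo, Li, Wang and Jia [1] model a meta computing system as a collection of local meta computers (MCs). In each round the system rents one MC for its $M$ users. Every user reports a QoE rating in $[1,2]$, and the system earns an increasing concave function $g$ of the total. Their scheduler, developed for $g=\log$, describes an MC by the running mean of its ratings.

Such a description is useful because it belongs to the MC alone. It can be merged across rounds and reused when subscribers come and go or the utility is revised. If $M$ and $g$ never change, one can simply average the realized utility, but that average is tied to one $M$ and one $g$.

The mean, however, does not determine the expected utility. Compare an MC that is always rated $3/2$ with one rated $1$ or $2$ by a fair coin. Under the utility $\min(x,3M/2)$, their values differ by order $\sqrt M$. This suggests a question: *how much must a scheduler remember about an MC, and does the amount grow with the number of users?* One expects that it does, since an error in the rating distribution is repeated $M$ times. A histogram with $k$ equal bins, for instance, can err by $M/k$.

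There are three obstacles to a bound free of $M$. First, replacing the users one at a time accumulates error. Second, the central limit theorem is too coarse, because ratings may be nearly constant or lie near a lattice of unknown spacing. Third, the total spreads over an arbitrarily long range, so closeness of characteristic functions does not by itself control the Wasserstein distance. We approximate exponentials by polynomials whose error vanishes to second order on the relevant lattice. The error per user is then small in proportion to the damping that the same user contributes.

The main contributions are as follows.

- We prove a Jackson theorem for sums of arbitrarily many independent bounded variables, with the sharp asymptotic constant (Theorem 1). No density, lattice or variance assumption is needed.
- We determine the error left by $k$ moments for concave utilities (Theorem 2).
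- We show that the optimal error among all summaries by $k$ running averages is $\Theta(k^{-3/2})$, uniformly in $M$ (Theorem 3).
- We give a budgeted scheduler whose regret per round exceeds the usual learning cost by at most the error of its summary (Theorem 4).

**Organization.** Section II discusses earlier work and Section III states the problem. Section IV gives the algorithm and Section V the analysis. Section VI compares summaries, and Section VII concludes. One longer proof is in the Appendix.

## II. Related Work

**Budgeted Scheduling.** The model comes from [1]. Selecting the arm with the best optimistic reward-to-cost ratio goes back to Tran-Thanh et al. [2]. Honda and Takemura [3] study bandit policies that store finitely many empirical moments, with the mean reward as objective.

**Moment Matching.** Two laws on a bounded interval with $k$ common moments are within $O(1/k)$ in the Wasserstein distance $W_1$, and this order is tight (Kong and Valiant [4]). Musco et al. [5] sharpen the version with noisy moments. For sums of $M$ terms, these results and the triangle inequality give $O(M/k)$. Normal approximation gives $O(1)$ once $k\ge2$. Finer estimates are known for smooth test functions [6], under density conditions [7], for compound Poisson approximations [8], and for integer-valued summands [9], [10]. The last work also exploits the decay of the Fourier transform of a sum.

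**Sketching.** Vojnović and Wang [11] use $O(M\log M)$ atoms per item to approximate stochastic valuations of at most $M$ items within a constant factor. They allow unbounded values and more general valuations than we do. Megow, Stein and Verschae [12] show that general linear sketches can outperform moments in a robust search problem. For $M=1$, our exponent $3/2$ belongs to the classical theory of widths of Sobolev classes [13].

**Discussion.** The one-user rates and constants below are classical. The contribution is that they hold uniformly in the number of users. We know of no earlier bound that tends to zero with $k$ uniformly over $M$ and over all bounded laws. Several tools are borrowed: double interpolation from Gaussian quadrature, Fejér kernel estimates from Wiener and Esseen, and, in the Appendix, Kashin subspaces, Maiorov's dyadic discretization and the null space argument of compressed sensing [13], [14].

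## III. System Model & Problem Formulation

### A. Resource Scheduling Model

There are $N$ MCs. MC $i$ has a known unit cost $c_i\in[c_{\min},c_{\max}]$, with $c_{\min}>0$, and an unknown rating law $P_i$ on $[1,2]$. Let $\mathcal G$ be the set of nondecreasing, concave, 1-Lipschitz functions. The Lipschitz condition fixes the unit of utility. For independent $X_j\sim P$, put
$$V_{M,g}(P)=\mathbb E\,g(X_1+\dots+X_M).$$

Round $t$ announces a number of users $M_t\le\bar M$ and a utility $g_t\in\mathcal G$. The scheduler chooses an MC $A(t)$ and pays $M_tc_{A(t)}$ from a budget $B$. It observes $M_t$ independent ratings and earns $g_t$ of their sum. Play stops when the chosen MC is unaffordable. In [1], $M_t$ and $g_t$ are constant.

| Notation | Description |
|---|---|
| $\tau(B)$ | Number of completed rounds |
| $V_i(t)$ | The value $V_{M_t,g_t}(P_i)$ |
| $Pf$ | The integral $\int f\,dP$ |
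| $\mathbf m_k$ | The moment summary $(u,u^2,\dots,u^k)$ |
| $W_1(S,S')$ | Supremum of $\mathbb Eg(S)-\mathbb Eg(S')$ over all 1-Lipschitz $g$ |
| $\mathcal E_\omega$ | Entire functions of exponential type at most $\omega$ |

### B. Problem Formulation

A *summary of size $k$* is a vector $\mathbf f=(f_1,\dots,f_k)$ of bounded real Borel functions on $[1,2]$. The scheduler stores their running averages. The *ambiguity* of $\mathbf f$ is
$$D_M(\mathbf f)=\sup\{V_{M,g}(P)-V_{M,g}(Q):g\in\mathcal G,\ P\mathbf f=Q\mathbf f\},\qquad D(\mathbf f)=\sup_M D_M(\mathbf f).$$

This is the worst-case loss per round of a deterministic rule that knows only the exact summaries. Such a rule cannot distinguish two MCs with equal costs and summaries. Conversely, the optimistic rule of Section IV loses no more than this. Our problem is to minimize the ambiguity for a given $k$.

On $[M,2M]$, each $g\in\mathcal G$ is a constant plus a mixture, of total weight at most one, of the functions $\min(x,a)=(x+a-|x-a|)/2$. Hence, for totals $S,S'$ with equal means,
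$$\sup_{g\in\mathcal G}|\mathbb Eg(S)-\mathbb Eg(S')|=\frac12\sup_a\big|\mathbb E|S-a|-\mathbb E|S'-a|\big|.\tag{1}$$

Online, we compare each round's utility with what the same expenditure buys at the best rate:
$$Reg_B=\sum_{t\le\tau(B)}\Big(c_{A(t)}\max_i\frac{V_i(t)}{c_i}-V_{A(t)}(t)\Big).$$
Suppose $M_t=M$ and $g_t=g$ are constant, with $g\ge0$ on $[M,2M]$, and let $\rho=\max_iV_i/c_i$. No policy earns more than $\rho B/M$ in expectation. So the usual budgeted regret is at most $\mathbb E\,Reg_B+\rho c_{\max}$.

## IV. Algorithm Design

For MC $i$ we store the number $n_i$ of ratings seen and the average $\hat{\mathbf f}_i$ of $\mathbf f$ over them. Let $L=B/c_{\min}\ge2$, which bounds the total number of ratings. In round $t$ define
$$\hat V_i=\sup\{V_{M_t,g_t}(Q):Q\mathbf f=\hat{\mathbf f}_i\},\qquad \varepsilon_i=\sqrt{\frac{\log L}{n_i}},$$
$$\bar V_i=\min\{g_t(2M_t),\ \hat V_i+M_t\varepsilon_i\}.$$
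The supremum is over a nonempty set, since the empirical law is feasible. If $n_i=0$, set $\bar V_i=g_t(2M_t)$.

**Algorithm 1: Summary-UCB**

*Input:* the budget $B$, the costs and a summary $\mathbf f$. Initially every $n_i=0$. In each round $t$:

1. Receive $M_t$ and $g_t$, and compute every $\bar V_i$.
2. Choose $I\in\arg\max_i\bar V_i/c_i$.
3. Stop if $M_tc_I$ exceeds the remaining budget. Otherwise pay it and collect ratings $u_1,\dots,u_{M_t}$.
4. Set $\hat{\mathbf f}_I\leftarrow\big(n_I\hat{\mathbf f}_I+\sum_j\mathbf f(u_j)\big)/(n_I+M_t)$ and $n_I\leftarrow n_I+M_t$.

Our concern is the information stored. We make no claim about the time needed to compute $\hat V_i$.

## V. Theoretical Analysis

Throughout, $C$ is an absolute constant. The symbol $\eta_k$ denotes a positive quantity that depends only on $k$ and is $O(k^{-r})$ for every $r$. Both may change from line to line. We write $\operatorname{sinc}x=(\sin x)/x$, and $\operatorname{dist}$ is the uniform distance on $\mathbb R$.

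### A. Auxiliary Lemmas

**Lemma 1 (Classical approximation results).** *Let $E_k(h;I)$ be the uniform distance on $I$ from $h$ to the polynomials of degree at most $k$, and put $e_k=E_k(|x|;[-1,1])$.*

*(a) (Bernstein; see [15].) $ke_k\to\beta=0.28016\ldots$, and $\operatorname{dist}(|x|,\mathcal E_\omega)=\beta/\omega$ for every $\omega>0$.*

*(b) (Krein; see [16].) Every 1-Lipschitz $g$ satisfies $\operatorname{dist}(g,\mathcal E_\omega)\le\pi/(2\omega)$.*

*(c) (Nikolskii [17].) The supremum of $E_k(g;[-1,1])$ over 1-Lipschitz $g$ is $(\pi/2+o(1))/k$.*

*(d) (Duality; see [18].) For continuous $h$ on a compact interval $I$, there are laws $P,Q$ on $I$ with the same first $k$ moments and $Ph-Qh=2E_k(h;I)$.*

**Lemma 2 (Bikelis; see [19]).** *Let $Z_j$ be independent and centered, with total variance $\sigma^2>0$, and let $\Phi$ be the standard normal distribution function. For all $x$,*
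$$\Big|\mathbb P\Big(\sum_jZ_j\le x\Big)-\Phi(x/\sigma)\Big|\le \frac{C\sum_j\mathbb E|Z_j|^3}{(\sigma+|x|)^3}.$$

From now on let
$$\omega=2(k-\sqrt k).$$
The next lemma is the central step.

**Lemma 3.** *Let $k$ be large, $1\le\xi\le\omega$ and $a\in\mathbb R$. There is a complex polynomial $p$ of degree at most $k$ such that*
$$|e^{\mathrm i\xi(u-a)}-p(u)|\le\eta_k\,\big(1-\cos\xi(u-a)\big)\qquad(1\le u\le2).$$

*Proof.* Let $\mathcal B$ be the Banach space of functions in $\mathcal E_\omega$ that are bounded on $\mathbb R$, with the supremum norm. Its members satisfy $|F(z)|\le\|F\|e^{\omega|\operatorname{Im}z|}$ and $\|F'\|\le\omega\|F\|$ [20]. Let $J=[1-1/k,2+1/k]$, whose half-length is $\ell=1/2+1/k$. Let $\Pi F$ be the Chebyshev series of $F$ on $J$ truncated at degree $k$, and put $RF=F-\Pi F$.

*Truncation.* Take $\alpha=k^{-1/3}$. On the Bernstein ellipse of $J$ with parameter $e^\alpha$ we have $|\operatorname{Im}z|\le\ell\sinh\alpha$, and
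$$\omega\ell\sinh\alpha\le(k-\sqrt k+2)(\alpha+\alpha^3)\le k\alpha-k^{1/6}+C.$$
So the $n$th Chebyshev coefficient of $F$ has modulus at most $C\|F\|e^{-k^{1/6}}e^{-(n-k)\alpha}$. The $n$th Chebyshev polynomial of $J$ has $C^2(J)$ norm at most $Cn^4$. Summing over $n>k$ gives
$$\|RF\|_{C^2(J)}\le\eta_k\|F\|.$$

*Interpolation.* Let $\Lambda=a+(2\pi/\xi)\mathbb Z$. For $r\in C^2(J)$ define
$$Hr(u)=\sum_{z\in\Lambda\cap J}\big(r(z)+r'(z)(u-z)\big)\operatorname{sinc}^2\frac{\xi(u-z)}2 .$$
There are at most $Ck$ terms, and $|y|\operatorname{sinc}^2(\xi y/2)\le2$. Thus $H$ maps $C^2(J)$ into $\mathcal B$ with norm at most $Ck$. Moreover, $Hr$ and $r$ have the same value and derivative at each point of $\Lambda\cap J$.

*Correction.* The operator $HR$ on $\mathcal B$ has norm at most $\eta_k\le1/2$. Let $f(u)=e^{\mathrm i\xi(u-a)}$. The Neumann series gives $F\in\mathcal B$ with $F=f+HRF$ and $\|F\|\le2$. Take $p=\Pi F$. Then
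$$p-f=HRF-RF.$$
This function has $C^2(J)$ norm at most $\eta_k$, and it vanishes together with its derivative on $\Lambda\cap J$.

Let $u\in[1,2]$ have distance $d$ from $\Lambda$. If a nearest point of $\Lambda$ lies in $J$, Taylor's theorem gives $|p(u)-f(u)|\le\eta_kd^2$. Otherwise $d>1/k$, and the same bound holds after multiplying $\eta_k$ by $k^2$. Finally, $\xi d\le\pi$ and $\xi\ge1$ give $1-\cos\xi(u-a)\ge2d^2/\pi^2$. ∎

Call $S=\sum_{j\le M}X_j$ and $S'=\sum_{j\le M}Y_j$ a *$k$-matched pair* if each sum has independent terms in $[1,2]$, and $X_j$ and $Y_j$ have the same first $k$ moments for every $j$. The number $M$ is arbitrary, and the terms need not be identically distributed. For $k\ge2$ the two sums have a common variance $\sigma^2$. Write
$$\Delta(\xi)=\mathbb Ee^{\mathrm i\xi S}-\mathbb Ee^{\mathrm i\xi S'}.$$

**Lemma 4.** *For large $k$ and every $k$-matched pair, there is a function $0<h\le1$ such that*
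$$|\Delta(\xi)|\le\eta_k\min(1,\xi^2)\,h(\xi)\qquad(|\xi|\le\omega),$$
*and $\int_Ih\le C/(1+\sigma)$ for every interval $I$ of length one.*

*Proof.* Let $\phi_j,\psi_j$ be the characteristic functions of $X_j,Y_j$, let $v_j$ be their variance, and put $d_j=1-|\phi_j|^2$. We first show that
$$|\phi_j(\xi)-\psi_j(\xi)|\le\eta_k\min(1,\xi^2)\,d_j(\xi)\qquad(|\xi|\le\omega).\tag{2}$$
By conjugation we may assume $\xi\ge0$.

Suppose $\xi\le1$. With $X_j'$ an independent copy of $X_j$,
$$d_j=\mathbb E\big[1-\cos\xi(X_j-X_j')\big]\ge v_j\xi^2/2.\tag{3}$$
Taylor expansion about the common mean gives $|\phi_j-\psi_j|\le2v_j\xi^{k+1}/(k+1)!$. Together these imply (2).

Suppose $1\le\xi\le\omega$. Choose $a$ with $e^{-\mathrm i\xi a}\phi_j=|\phi_j|$, and put $w(u)=1-\cos\xi(u-a)$. Then
$$\mathbb Ew(X_j)+\mathbb Ew(Y_j)\le2(1-|\phi_j|)+|\phi_j-\psi_j|.\tag{4}$$
The polynomial of Lemma 3 has the same expectation at $X_j$ and $Y_j$. Hence $|\phi_j-\psi_j|$ is at most $\eta_k$ times the left side of (4). Rearranging proves (2).

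For large $k$, (2) and $|\phi_j|\le1-d_j/2$ show that $|\phi_j|$ and $|\psi_j|$ are both at most $e^{-d_j/4}$. Put $d=\sum_jd_j$. Telescoping the two products gives
$$|\Delta|\le\eta_k\min(1,\xi^2)\sum_jd_je^{-(d-d_j)/4}\le4\eta_k\min(1,\xi^2)\,e^{-d/8}.$$

Take $h=e^{-d/8}$. Each $|\phi_j|^2$ is a characteristic function, so $h$ is the characteristic function of a compound Poisson variable $Z$. For every $\xi_0$,
$$\int(1-|s|)_+h(\xi_0+s)\,ds=\mathbb E\big[e^{\mathrm i\xi_0Z}\operatorname{sinc}^2(Z/2)\big]\le\int(1-|s|)_+h(s)\,ds.$$
By (3), the right side is at most $\int_{-1}^1e^{-\sigma^2s^2/16}ds\le C/(1+\sigma)$. The weight is at least $1/2$ for $|s|\le1/2$, which finishes the proof. ∎

The last lemma transfers lower bounds from one user to any number of users.

**Lemma 5.** *Let $P_0,Q_0$ be laws on $[3/2,2]$ with $P_0\mathbf f=Q_0\mathbf f$, and let $a\le2$. For every $M$,*
$$D_M(\mathbf f)\ge e^{-1}\,|P_0\min(\cdot,a)-Q_0\min(\cdot,a)|.$$

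*Proof.* Take $P=(1-1/M)\delta_1+P_0/M$, define $Q$ likewise, and let $g(x)=\min(x,M-1+a)$. Call a user active if the rating comes from the second component. With no active user, the two utilities agree. With at least two, both totals are at least $M+1$, where $g$ is constant. Exactly one user is active with probability $(1-1/M)^{M-1}\ge1/e$, and the utility is then $M-1+\min(u,a)$. ∎

### B. Ambiguity Bounds

**Theorem 1 (Jackson theorem for sums).** *For large $k$, every $k$-matched pair and every 1-Lipschitz $g$,*
$$|\mathbb Eg(S)-\mathbb Eg(S')|\le2\operatorname{dist}(g,\mathcal E_{\omega-1})+\eta_k.\tag{5}$$
*The supremum of $W_1(S,S')$ over all $M$ and all $k$-matched pairs is finite for $k\ge2$, and it equals $(\pi/2+o(1))/k$.*

*Proof.* The case $\sigma=0$ is trivial. Subtract the common mean from both sums and translate $g$ accordingly. This leaves $|\Delta|$ unchanged. Let $G(x)=\mathbb P(S>x)-\mathbb P(S'>x)$, so that $|\hat G(\xi)|=|\Delta(\xi)/\xi|$. The centered summands are bounded by one, so Lemma 2 gives $|G(x)|\le C\sigma^2/(\sigma+|x|)^3$. Consequently, for every $k\ge2$ and $b>0$,
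$$W_1(S,S')=\|G\|_1\le C,\qquad\int_{|x|>b}|G|\le C\sigma^2/b^2.\tag{6}$$

Fix a smooth even probability density supported in $[-1/4,1/4]$, with characteristic function $\chi$. Set
$$K(x)=\frac{\sin((\omega-\frac12)x)}{\pi x}\,\chi(x).$$
This is an even Schwartz function. Its Fourier transform takes values in $[0,1]$, vanishes outside $[-\omega,\omega]$, and equals one near $[-\omega+1,\omega-1]$. Also $\|K\|_1+\|K'\|_1+\|xK\|_1\le Ck^2$.

We claim that $\|K*G\|_1\le\eta_k$. Let $\eta\le1$ be the particular quantity in Lemma 4. By Plancherel's theorem,
$$\|K*G\|_2^2\le\eta^2\int\min(1,\xi^{-2})\,h(\xi)\,d\xi\le\frac{C\eta^2}{1+\sigma}.$$
Take $b=(1+\sigma)/\eta$. Cauchy–Schwarz gives $\int_{|x|\le2b}|K*G|\le C\sqrt\eta$. By (6),
$$\int_{|x|>2b}|K*G|\le\|K\|_1\int_{|x|>b}|G|+\|G\|_1\int_{|x|>b}|K|\le Ck^2\eta.$$
This proves the claim.

Now take $F\in\mathcal E_{\omega-1}$ with $\|g-F\|_\infty\le1$. Such functions exist by Lemma 1(b). Since $F$ grows at most linearly on $\mathbb R$, the Paley–Wiener–Schwartz theorem gives $F=F*K$. Therefore $F'=g'*K+(F-g)*K'$ is bounded by $Ck^2$, and
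$$|\mathbb EF(S)-\mathbb EF(S')|=\Big|\int F'G\Big|=\Big|\int F'\,(K*G)\Big|\le\eta_k.$$
Replacing $F$ by $g$ costs at most $2\|g-F\|_\infty$. Taking the infimum over $F$ proves (5).

Lemma 1(b) now gives $W_1\le\pi/(\omega-1)+\eta_k=(\pi/2+o(1))/k$. The matching lower bound holds already for $M=1$, by Lemma 1(c) and (d) rescaled to $[1,2]$. ∎

**Theorem 2 (Moments).** *For every $M$,*
$$\sqrt{M/48}\le D_M(\mathbf m_1)\le\frac{\sqrt M}4,\qquad\frac1{Ck}\le D_M(\mathbf m_k)\le\frac Ck\quad(k\ge2).$$
*Moreover,*
$$\lim_{k\to\infty}k\sup_MD_M(\mathbf m_k)=\lim_{k\to\infty}k\,D_1(\mathbf m_k)=\frac\beta2.$$

*Proof.* A total $S$ has variance at most $M/4$, so
$$|\mathbb ES-a|\le\mathbb E|S-a|\le|\mathbb ES-a|+\sqrt M/2.$$
By (1), this gives the upper bound for $k=1$. In the example of Section I the gap is $\mathbb E|Z|/4$, where $Z$ is a sum of $M$ random signs. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{M/3}$.

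For $k\ge2$, (6) gives $D(\mathbf m_k)\le C$. For large $k$, apply (5) to $|x-a|$ and use (1) and Lemma 1(a):
$$D(\mathbf m_k)\le\frac\beta{\omega-1}+\eta_k=\frac{\beta/2+o(1)}k.$$

Applying Lemma 1(d) to $|u-3/2|$ on $[1,2]$ gives $D_1(\mathbf m_k)\ge e_k/2$. Applying it to $|u-7/4|$ on $[3/2,2]$, and then using Lemma 5, gives $D_M(\mathbf m_k)\ge e_k/(4e)$ for every $M$. Lemma 1(a) completes the proof. ∎

**Theorem 3 (Optimal summaries).** *Every summary of size $k$ satisfies $D_M(\mathbf f)\ge k^{-3/2}/(32e)$ for every $M$. For every $k\ge2$, there is one summary of size $k$ with $D_M(\mathbf f)\le Ck^{-3/2}$ for all $M$.*

*Proof.* The upper bound is proved in the Appendix. For the lower bound, let $d=1/(8k)$. For $1\le l\le2k$, put
$$z_l=\tfrac32+(2l-1)d,\qquad\nu_l=\delta_{z_l-d}-2\delta_{z_l}+\delta_{z_l+d}.$$
The integral $\nu_l\min(\cdot,z_m)$ equals $-d$ if $l=m$ and zero otherwise.

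The vectors $y\in\mathbb R^{2k}$ with $\sum_ly_l\,\nu_l\mathbf f=0$ form a subspace of dimension at least $k$. Its orthogonal projection has a diagonal entry, say the $m$th, that is at least $1/2$. Let $y$ be the $m$th column of the projection. Then $y_m=\|y\|_2^2\ge1/2$, and so
$$\frac{y_m}{\|y\|_1}\ge\frac{\|y\|_2}{\sqrt{2k}}\ge\frac1{2\sqrt k}.$$

The measure $\nu=\sum_ly_l\nu_l/(2\|y\|_1)$ has mass zero and total variation norm at most two. It is therefore a difference $P_0-Q_0$ of laws on $[3/2,2]$. These laws have equal summaries, and $|\nu\min(\cdot,z_m)|\ge d/(4\sqrt k)$. Apply Lemma 5. ∎

### C. Regret Upper Bound

**Theorem 4.** *Let $\kappa=c_{\max}/c_{\min}$. For every sequence $(M_t,g_t)$, Algorithm 1 satisfies*
$$\mathbb E\,Reg_B\le D(\mathbf f)\,\mathbb E\tau(B)+5\sqrt{NL\log L}+2N(\bar M+1+\kappa).$$

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality [21], the empirical distribution function of $n$ ratings has uniform error above $x$ with probability at most $2e^{-2nx^2}$. So, outside an event of probability $2N/L$, the empirical law of the first $n$ ratings of MC $i$ is within $\sqrt{\log L/n}$ of $P_i$ in $W_1$, for all $i$ and all $n\le L$. Coupling the users one by one then gives
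$$V_i(t)\le\bar V_i\le V_i(t)+\min\{M_t,\ D(\mathbf f)+2M_t\varepsilon_i\}.$$
By the choice of $I=A(t)$, the regret of round $t$ is at most $\bar V_I-V_I(t)$.

A round with $M_t>n_I$ ends with $n_I<2\bar M$. Such rounds therefore contribute at most $2N\bar M$ in total. In every other round,
$$M_t/\sqrt{n_I}\le(1+\sqrt2)\big(\sqrt{n_I+M_t}-\sqrt{n_I}\big).$$
By telescoping and Cauchy–Schwarz, the terms $2M_t\varepsilon_I$ of these rounds sum to at most $5\sqrt{NL\log L}$.

On the exceptional event, all values and indices still lie in $[g_t(M_t),g_t(2M_t)]$, an interval of length at most $M_t$. Round $t$ then has regret at most $(1+\kappa)M_t$. This event contributes at most $(1+\kappa)L\cdot2N/L$ to the expectation. ∎

If every round has at least $M$ users, then $\tau(B)\le L/M$. With the summary of Theorem 3, the first term is $O(\sqrt{NL})$ once $k\ge\max\{2,(L/(NM^2))^{1/3}\}$. At a fixed budget, this sufficient summary size decreases as the user base grows.

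## VI. Performance Evaluation

The comparison here is analytic, and no simulations were run. The table gives the size needed for ambiguity at most $\delta$, for small $\delta$.

| Summary | Size |
|---|---|
| Histogram with equal bins | At least $M/\delta$ bins |
| Unbiased rounding to an equally spaced grid | At least $\sqrt{M/48}/\delta$ cells |
| Moments, by [4] and the triangle inequality | $O(M/\delta)$ |
| Moments, by Theorem 2 (all $M$ at once) | $(\beta/2+o(1))/\delta\approx0.14/\delta$ |
| Best summary, by Theorem 3 (all $M$ at once) | $\Theta(\delta^{-2/3})$ |

For the first row, take $g(x)=x$ and point masses near the two ends of one bin. For the second, rescale the example of Section I to one cell.

**Relative error.** Suppose $g$ is nonnegative, nondecreasing and concave on $[0,\infty)$, with no Lipschitz normalization. Its slope on $[M,2M]$ is at most $g(M)/M$, while every value is at least $g(M)$. So $k\ge2$ moments determine its expectation to relative error $O(1/(kM))$.

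**Finite supports.** Gaussian quadrature matches $2r-1$ moments with at most $r$ atoms. By Theorem 1, replacing every user's law by its quadrature changes the total by at most $(\pi/4+o(1))/r$ in $W_1$. This remains true when the users are split among different MCs.

**Logarithmic utility.** The example treated in [1] is much easier than the worst case. For $s\ge M-1$, Chebyshev interpolation of degree $k$ approximates $\log(s+u)$ on $[1,2]$ within $2(4M)^{-k-1}/(k+1)$. Replacing users one at a time bounds the error of $k$ moments by $(4M)^{-k}/(k+1)$. The hard utilities are those with a kink, such as a service target.

## VII. Conclusion

The amount that a scheduler must remember about an MC does not grow with the number of users. From the second moment on, the error of a moment summary has the same order for every user base, and its worst case has the one-user asymptotic constant. The best summary of size $k$ has error $\Theta(k^{-3/2})$ for every user base.

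The constant in Theorem 3 remains undetermined, as does the exact moment constant for each fixed $M\ge2$. Our lower bounds concern decisions made from summaries, and are not regret lower bounds for arbitrary online policies.

## Appendix: Proof of the Upper Bound in Theorem 3

It suffices to construct, for large $k$, a summary of size at most $Ck$ with ambiguity at most $Ck^{-3/2}$. We may then rescale $k$ and use $\mathbf m_2$ for the remaining bounded range of sizes.

We use the theorem of Kashin and Garnaev–Gluskin [14, Ch. 10]. For integers $1\le s\le T$, there is a real matrix with $T$ columns and at most $Cs\log(eT/s)$ rows whose null vectors satisfy
$$\|y\|_2\le\frac{\|y\|_1}{4\sqrt s}.$$
For such $y$ and any index set $E$ with $|E|\le s$, Cauchy–Schwarz gives $\|y_E\|_1\le\|y\|_1/4$. Hence
$$\|y_E\|_1\le\tfrac13\|y_{E^c}\|_1,\qquad\|y\|_2\le\frac{\|y_{E^c}\|_1}{3\sqrt s}.\tag{7}$$

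**Step 1: The summary.** For each $j\ge0$ with $2^j\le k$, put $T=2^jk$. Partition $[1,2]$ into $T$ equal cells $I_l$ with left endpoints $z_l=1+l/T$. For $0\le r\le n:=\lceil\log k\rceil$, define
$$v_r(P)=\Big(\int_{I_l}\big(T(u-z_l)\big)^r\,dP(u)\Big)_{0\le l<T},\qquad s_r=\Big\lceil\frac{k}{(j+1)^3(r+1)^3}\Big\rceil.$$
For large $k$, every $s_r$ is at least $\sqrt k$. The summary consists of $\mathbf m_k$ and, for each $(j,r)$, the image of $v_r(P)$ under the above matrix with $s=s_r$. Its size is at most
$$k+C\sum_{j,r}s_r\log(e2^jk/s_r)\le Ck.$$

Let $P,Q$ have equal summaries and characteristic functions $\phi,\psi$, so that $\Delta=\phi^M-\psi^M$. By (1) and the identity $|x|=\frac2\pi\int_0^\infty(1-\cos\xi x)\,\xi^{-2}d\xi$, their values differ by at most
$$\frac1\pi\int_0^\infty\frac{|\Delta(\xi)|}{\xi^2}\,d\xi.$$
The range $\xi\le k$ contributes at most $\eta_k$ by Lemma 4. The range $\xi\ge k^2$ contributes at most $k^{-2}$. The bands $[T,2T]$ cover the rest.

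Fix $j$, and let $\langle\cdot\rangle$ denote the average over $[T,2T]$. We will prove
$$\langle|\Delta|\rangle\le C(j+1)^{3/2}k^{-1/2}.\tag{8}$$
The band then contributes at most $C2^{-j}(j+1)^{3/2}k^{-3/2}$, and summing over $j$ proves the theorem.

**Step 2: Local moments are close.** Let $y_r=v_r(P)-v_r(Q)$. Let $E$ consist of the $s_r$ cells that are heaviest under $P$, and put $p_r=P(E^c)$. Define $q_r$ in the same way from $Q$. The entries of $y_0$ sum to zero and $s_r\le s_0$, so (7) gives
$$Q(E^c)-P(E^c)\le\|(y_0)_E\|_1\le\tfrac13\big(P(E^c)+Q(E^c)\big).$$
Thus $q_r\le Q(E^c)\le2p_r$, and by symmetry $p_r\le2q_r$. Since $|y_{r,l}|\le P(I_l)+Q(I_l)$, applying (7) to $y_r$ yields
$$\|y_r\|_2\le p_r/\sqrt{s_r}.\tag{9}$$

**Step 3: Mass outside the heavy cells damps the sum.** For every integer $m\ge0$ and every $r$, we claim that
$$\langle|\phi|^{2m}+|\psi|^{2m}\rangle\le C\big(e^{-mp_r/2}+1/s_r\big).\tag{10}$$
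This is trivial if $p_r=0$. Otherwise, scale $P$ down on each cell of $E$ until its mass equals that of the heaviest remaining cell. The resulting submeasure has mass at least $p_r$, and each cell carries at most a fraction $1/s_r$ of it.

Regard this submeasure as one component of the mixture $P$. Among $m$ independent ratings, at least one comes from that component with probability at least $1-e^{-mp_r}$. Their sum $Z$ therefore falls in any given interval of length $1/T$ with probability at most $e^{-mp_r}+C/s_r$. For an independent copy $Z'$,
$$\langle|\phi|^{2m}\rangle\le\frac2T\int\Big(1-\frac{|\xi|}{4T}\Big)_+|\phi|^{2m}d\xi=8\,\mathbb E\operatorname{sinc}^2\big(2T(Z-Z')\big)\le C\big(e^{-mp_r}+1/s_r\big).$$
The same argument applies to $Q$, and $q_r\ge p_r/2$. This proves (10).

Put $\lambda_r=Mp_r$. If $\lambda_r>\sqrt{s_r}$ for some $r$, then $M\ge2$. Taking $m=\lfloor M/2\rfloor\ge M/3$ in (10) gives $\langle|\Delta|\rangle\le C/s_r\le Ck^{-1/2}$, which proves (8). From now on assume that $\lambda_r\le\sqrt{s_r}$ for all $r$.

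**Step 4: A pointwise comparison.** Fix $\xi\in[T,2T]$, and put $\theta=\xi/T$ and $\gamma=\max(|\phi(\xi)|,|\psi(\xi)|)$. Choose $a$ so that multiplication by $e^{-\mathrm i\xi a}$ sends the one of larger modulus to $\gamma$. With $w(u)=1-\cos\xi(u-a)$, we have, as in (4),
$$Pw+Qw\le2(1-\gamma)+|\phi-\psi|.$$

On cell $l$ use the coordinate $x=T(u-z_l)\in[0,1]$. In this coordinate, let $x_l$ be a zero of $w$ nearest to $1/2$. Then $|x_l|\le4$, and $|\theta(x-x_l)|\le\pi+1$ on the cell. Hence $w\ge(x-x_l)^2/C$ there.

Take the degree-$n$ Taylor polynomial of $e^{\mathrm i\theta x}$ at $x_l$. Its error on the cell is at most $|\theta(x-x_l)|^{n+1}/(n+1)!\le\eta_kw$. On the complex unit circle its error is at most $\sum_{m>n}10^m/m!\le\eta_k$. By Cauchy's estimate, its coefficient of $x^r$ is within $\eta_k$ of $(\mathrm i\theta)^r/r!$.

Multiply these approximations by $e^{\mathrm i\xi z_l}$, integrate against $P-Q$, and sum over the cells. This gives $|\phi-\psi|\le\eta_k(Pw+Qw)+b(\xi)$, where
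$$b(\xi)=\sum_{r\le n}\Big(\frac{2^r}{r!}\Big|\sum_ly_{r,l}e^{\mathrm i\theta l}\Big|+\eta_k\|y_r\|_1\Big).$$
Rearranging, we get $|\phi-\psi|\le\eta_k(1-\gamma)+2b$. Since $M\gamma^{M-1}(1-\gamma)\le1$,
$$|\Delta|\le M\gamma^{M-1}|\phi-\psi|\le\eta_k+2M\gamma^{M-1}b.\tag{11}$$

**Step 5: Averaging.** Parseval's identity and $\|y_r\|_1\le\sqrt T\,\|y_r\|_2\le k\|y_r\|_2$ give
$$\langle b^2\rangle^{1/2}\le C\sum_{r\le n}\Big(\frac{2^r}{r!}+\eta_k\Big)\|y_r\|_2.$$
For each $r$, use (9), then (10) with $m=M-1$, and finally $\lambda_r\le\sqrt{s_r}$:
$$M\|y_r\|_2\,\langle\gamma^{2M-2}\rangle^{1/2}\le\frac{C\lambda_r}{\sqrt{s_r}}\Big(e^{-\lambda_r/4}+\frac1{\sqrt{s_r}}\Big)\le\frac C{\sqrt{s_r}}.$$
Applying Cauchy–Schwarz to (11), we obtain
$$\langle|\Delta|\rangle\le\eta_k+C\sum_{r\le n}\Big(\frac{2^r}{r!}+\eta_k\Big)\frac{(j+1)^{3/2}(r+1)^{3/2}}{\sqrt k}\le\frac{C(j+1)^{3/2}}{\sqrt k}.$$
This is (8), and no constant depends on $M$. ∎
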